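\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\tE}{\widetilde{\mathcal{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Sure Screening for Transelliptical Graphical Models\\ under Every Radial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

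\begin{abstract}
We determine the exact limit of sure screening in a transelliptical graphical model whose edges have latent correlation at least $\rho_n=C_1n^{-\kappa}$. The limit depends on the radial law through an effective sample size $I$, which ranges from $4n/\pi^2$ to $n$. Screening with neighborhoods of polynomial size is possible when $I\rho_n^2/\log p$ stays above $8$. It is impossible, for any procedure, when this ratio stays below $8$. The boundary for the whole transelliptical family is therefore $n\rho_n^2=2\pi^2\log p$. One rank-based procedure, which is not told the radial law, attains the boundary for all laws at once. Conditionally on the radii, it also attains the best exponent for the probability of losing an edge.

\noindent{\small\textit{Key words:} Adaptation; Effective sample size; High dimensionality; Rank scores; Undirected graph}
\end{abstract}

\section{Introduction}

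Let $X=(X_1,\ldots,X_p)^T$ be transelliptical, so that unknown increasing transformations of its coordinates form an elliptical vector with correlation matrix $\Sigma=(\rho_{jj'})$. The edge set $\cE$ of its graph consists of the pairs $j<j'$ with $(\Sigma^{-1})_{jj'}\ne0$. A sure screening procedure \citep{fl08} returns a small set of pairs which, with high probability, omits no edge.

Work on this model has largely relied on Kendall's tau, whose expectation does not involve the radial law. \citet{lhz12} obtained rates of convergence in this way, and \citet{bk18} obtained confidence intervals for edges. Efficiency is better understood in the Gaussian copula submodel, where normal scores are optimal in fixed dimension \citep{kw97,hnw14}. In that submodel, \citet{z26} recently showed that the normal-score correlation matrix lies within $O\{(\log p+\log\log n)/n\}$ of the latent sample correlation matrix in every entry. Gaussian thresholding results therefore carry over to Gaussian copulas. That argument uses the normality of the latent margins and does not cover other radial laws.

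\citet{xss22} extended the Gaussian screening method of \citet{lsw14} by thresholding the sine transform of Kendall's tau. Suppose that every edge has $|\rho_{jj'}|\ge\rho_n=C_1n^{-\kappa}$ and that $\log p=C_3n^\xi$ with $\xi<1-2\kappa$. Their main theorem says that no edge is lost with high probability, and its proof bounds the failure probability by about $2p^2\exp\{-n\rho_n^2/(9\pi^2)\}$. If the largest eigenvalue of $\Sigma$ is $O(n^\alpha)$, the estimated neighborhoods have size $O(n^{2\kappa+\alpha})$. Their converse concerns only their own estimator and threshold.

Under the same two assumptions, we replace this guarantee by an exact one, valid up to and including $\xi=1-2\kappa$. For every configuration of the latent radii we identify the best exponent of the failure probability, and we prove that no procedure improves on it, even if it knows the radii. The Gaussian answer is not attainable in general, and we give a necessary and sufficient condition for it to be. Our procedure learns the radii from the ranks in the $p$ columns, and then compares each observation only with others of similar radius. The main step in the analysis shows that these local comparisons hold almost all the information in the ranks, whatever the radii are.

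Section~\ref{prelim} defines the effective sample size. Section~\ref{main} presents the procedure, its guarantees and the converse. Section~\ref{disc} discusses limitations, and the Appendix contains the proofs.

\section{Preliminaries}\label{prelim}

We observe an $n\times p$ matrix $(X_{ij})$. For unknown strictly increasing functions $f_j$, the matrix $Z_{ij}=f_j(X_{ij})$ has rows
\begin{equation}\label{model}
Z_i=r_iAU_i,\qquad i=1,\ldots,n.
\end{equation}
Here $\Sigma=AA^T$ is positive definite with unit diagonal, and the $U_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. In the model of \citet{lhz12}, the radii $r_i>0$ are i.i.d.\ and independent of the $U_i$. Except in Section~\ref{second}, we condition on $r=(r_1,\ldots,r_n)$ and let it be arbitrary.

\begin{definition}
For $s\in(0,\infty)^k$ and $G\sim N(0,\Id_k)$, let $R_s=R_s(G)$ be the rank vector of $(s_1G_1,\ldots,s_kG_k)$. The \emph{scores} and the \emph{effective sample size} of $s$ are
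\[
m_s(\sigma)=\E(G\mid R_s=\sigma),\qquad I(s)=\tr\{\Gamma(s)^2\},\quad\text{where }\ \Gamma(s)=\Cov\{m_s(R_s)\}.
\]
\end{definition}

Let $P^s_\rho$ be the law of $(R_s(G),R_s(G'))$ when the pairs $(G_i,G_i')$ are i.i.d.\ standard bivariate normal with correlation $\rho$. Then $I(s)$ is the Fisher information of this family at $\rho=0$. Each event $\{R_s=\sigma\}$ is a convex cone, so $\|G\|$ is independent of $R_s$ and $\|m_s\|\le\sqrt k$. Also, $m_s(R_s)$ is an odd function of $G$.

For a pair $w=(i,i')$ with $i<i'$, let $v_w(s)$ be the unit vector in the direction $s_ie_i-s_{i'}e_{i'}$. The ranks carry the same information as the signs of the $v_w(s)^TG$, and these signs have correlations
\[
q_{ww'}(s)=\frac2\pi\arcsin\{v_w(s)^Tv_{w'}(s)\}.
\]

We will use two published inequalities.

\begin{lemma}\label{known}
(i) \citep{bl76} A Gaussian vector with any mean and covariance $\Id$, conditioned on a convex set of positive probability, has covariance at most $\Id$.

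(ii) \citep[Theorem 1]{cdp15} Let $G_1,\ldots,G_p$ be jointly Gaussian, each standard in $\mathbb R^n$, with joint covariance at most $\Lambda\,\Id$. Then $\E\prod_j\phi_j(G_j)\le\prod_j\{\E\phi_j(G_j)^\Lambda\}^{1/\Lambda}$ for all nonnegative measurable $\phi_j$.
\end{lemma}

\section{Radius-Adapted Sure Screening}\label{main}

\subsection{Proposed Approach}

The procedure has one tuning parameter $x>0$. Put $\eta=p^{-1/4}$ and $B=\lceil\sqrt{\log n}\,\rceil$.

\begin{enumerate}
\item \emph{Fit the radii.} For $w=(i,i')$ let $D_{wj}=\sign(X_{ij}-X_{i'j})$, and let $\widehat q_{ww'}=p^{-1}\sum_jD_{wj}D_{w'j}$. Among the grids $3\eta(l+n^4\mathbb Z)$, $0\le l<n^4$, take the first that is farther than $\eta$ from every entry of $\widehat q$. One exists, because each of the fewer than $n^4$ entries excludes at most one grid. Round $\widehat q$ down to this grid to get $\widetilde q$. Choose $\widehat r\in(0,\infty)^n$, as a function of $\widetilde q$ alone, with $\|q(\widehat r)-\widetilde q\|_\infty\le3n^4\eta$. If there is no such vector, set $\widehat r=(1,\ldots,1)$.

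\item \emph{Score the ranks.} Sort the observations by $\widehat r_i$ and cut them into consecutive blocks of size $B$, the last possibly smaller. For a block $b$ with fitted radii $\widehat r_b$, let $Y_{bj}$ be the value of $m_{\widehat r_b}$ at the ranks of $(X_{ij})_{i\in b}$.

\item \emph{Threshold.} With $\widehat I=\sum_bI(\widehat r_b)$, set
\[
T_{jj'}=\sum_bY_{bj}^TY_{bj'},\qquad
\hE=\Big\{(j,j'):j<j',\ |T_{jj'}|>(2x\widehat I\,)^{1/2}\Big\}.
\]
\end{enumerate}

We write $\cE_j$ and $\hE_j$ for the neighborhoods of node $j$ in $\cE$ and $\hE$. The rounding confines $\widehat r$ to a short deterministic list, which lets us reuse the data. This device comes from work on replicable algorithms \citep{dpvv23}. When the latent vectors are observed, it is well known that high dimension makes the radii estimable \citep{ek10}; here we have only ranks. Apart from the $n$-dimensional fit and the table of scores, each computed once, the cost is $O(n^4p+np^2)$.

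\subsection{Theoretical Properties}

The following assumptions are those of \citet{xss22}.

\begin{assumption}\label{a1}
Every edge has $|\rho_{jj'}|\ge\rho_n=C_1n^{-\kappa}$, where $C_1>0$ and $0<\kappa<1/2$.
\end{assumption}

\begin{assumption}\label{a2}
$\Lambda_{\max}(\Sigma)\le C_2n^\alpha$, where $C_2>1$ and $\alpha\ge0$.
\end{assumption}

Throughout, $\log p\sim C_3n^\xi$ with $C_3>0$ and $0<\xi\le1-2\kappa$. The tuning parameter satisfies $x/\log n\to\infty$ and $x=O(n^{1-2\kappa})$. Define
\[
N=I(r)\rho_n^2/2,
\]
which has order $n^{1-2\kappa}$ by Proposition~\ref{prop} below. The remainders in Theorems~\ref{sure} and~\ref{size} are uniform in $r$, $\Sigma$, $j$ and the transformations. We begin with the sure screening property.

\begin{theorem}\label{sure}
Under Assumptions~\ref{a1} and~\ref{a2},
\begin{align*}
\Pr(\cE_j\not\subseteq\hE_j)&\le\exp\{-(\sqrt N-\sqrt x)_+^2+o(N)\},\\
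\Pr(\cE\not\subseteq\hE)&\le p\exp\{-(\sqrt N-\sqrt x)_+^2+o(N)\}.
\end{align*}
\end{theorem}

Next we bound the size of the estimate. For false positives we use the third assumption of \citet{xss22}.

\begin{assumption}\label{a3}
$\max_{(j,j')\notin\cE,\,j<j'}|\rho_{jj'}|=o(n^{-(1-\xi)/2})$.
\end{assumption}

\begin{theorem}\label{size}
Fix $\epsilon\in(0,1)$ and let $L_j=\{j':|\rho_{jj'}|>\epsilon\sqrt{x/n}\}$. Under Assumption~\ref{a2},
\[
|L_j|\le\frac{C_2n^{1+\alpha}}{\epsilon^2x},\qquad
\E|\hE_j\setminus L_j|\le p\exp\{-(1-\epsilon)^2x+o(x)\}.
\]
If Assumption~\ref{a3} also holds and $x=a\log p$ for a constant $a>0$, then $\E|\hE\setminus\cE|\le p^{2-a+o(1)}$.
\end{theorem}

For $\xi<1-2\kappa$, take $x=cn^{1-2\kappa}$ with a small constant $c$. Each neighborhood then has size $O(n^{2\kappa+\alpha})$, except with probability exponentially small in $n^{1-2\kappa}$, as in \citet{xss22}. As $c$ decreases, the exponent in Theorem~\ref{sure} approaches $N$. Depending on the radii, this is between $18$ and $9\pi^2/2$ times the exponent in their proof.

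Our next theorem shows that nothing more can be gained. Call $\Sigma$ a \emph{matching model} if each row has at most one nonzero off-diagonal entry and all such entries equal $\rho_n$. For large $n$ these models satisfy Assumptions~\ref{a1}--\ref{a3}.

\begin{theorem}\label{lower}
Fix $a>0$ and any sequence of radius vectors $r$. Let the suprema below range over matching models and increasing transformations. Let $\tE$ be any procedure, possibly randomized and possibly depending on $r$, such that $\sup\E|\tE\setminus\cE|\le p^{2-a+o(1)}$. Then
\[
\sup\Pr(\cE\not\subseteq\tE)\ge
\frac{1-o(1)}{1+p^{-1}\exp\{(\sqrt N-\sqrt{a\log p})_+^2+o(N)\}}.
\]
\end{theorem}

The exponent is that of Theorem~\ref{sure} with $x=a\log p$, and the competing procedure need not be based on ranks. Trade-offs of this shape are familiar from the selection of sparse Gaussian means \citep{bnst18}. The content of Theorems~\ref{sure}--\ref{lower} is that $I(r)$ gives the exact signal strength for every $r$, and that not knowing $r$ costs nothing.

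\subsection{A Closer Look at the Effective Sample Size}\label{second}

We now describe $I(r)$ and remove the conditioning on the radii.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(i)] For every $r$, $\ 4n/\pi^2-4\log(n+1)\le I(r)\le n$.
\item[(ii)] If successive sorted radii have ratios of at least $n^4$, then $I(r)/n\to4/\pi^2$.
\item[(iii)] $I(r)/n\to1$ if and only if all but $o(n)$ of the numbers $\log r_i$ can be covered by $o(n)$ intervals of unit length.
\item[(iv)] If the radii are independent, then $\Var\{I(r)\}\le8n\log^2n$.
\end{enumerate}
\end{proposition}

For i.i.d.\ radii, whose law may change with $n$, put $\bar I=\E I(r)$. If $\log r_1$ is tight after centering, as for Gaussian and $t$ copulas, then $\bar I/n\to1$. If $\log r_1$ is uniform on $[0,\tau]$, then $\bar I/n\to1$ for $\tau=o(n)$, and $\bar I/n\to4/\pi^2$ for $\tau=n^3$. Since $\bar I$ is continuous in $\tau$ (Lemma~\ref{stable}), every intermediate limit also occurs.

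\begin{corollary}\label{cor}
Let the radii be i.i.d., let $\xi=1-2\kappa$, and consider the models satisfying Assumptions~\ref{a1} and~\ref{a2}.
\begin{enumerate}
\item[(i)] Suppose that $\liminf\bar I\rho_n^2/\log p>8$, and take $x=(1+\delta)\log p$ with a small constant $\delta>0$. Then $\Pr(\cE\subseteq\hE)\to1$ and $\max_j\E|\hE_j|=O(n^{2\kappa+\alpha})$, uniformly over the models.
\item[(ii)] Suppose that $\limsup\bar I\rho_n^2/\log p<8$. Then every procedure with $\sup\E|\tE|\le p^{1+o(1)}$ has $\inf\Pr(\cE\subseteq\tE)\to0$.
\end{enumerate}
In particular, (i) applies to every radial law if $C_1^2>2\pi^2C_3$, and (ii) applies to some radial law if $C_1^2<2\pi^2C_3$.
\end{corollary}

For Gaussian copulas, normal scores also reach the boundary in (i), by the comparison of \citet{z26}.

Kendall's tau is inefficient at both ends of the range. At $\rho_{jj'}=0$, its sine transform has asymptotic variance $\pi^2/(9n)$ for Gaussian data, whereas $1/I(r)\sim1/n$. For the sorted radii of Proposition~\ref{prop}(ii), it equals $\binom n2^{-1}\sum_i(i-1)\sign(Z_{ij}Z_{ij'})$ with high probability. The sine transform then has asymptotic variance $\pi^2/(3n)$, whereas $1/I(r)\sim\pi^2/(4n)$.

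\section{Discussion}\label{disc}

We have found the largest dimension, and the best failure exponent, that sure screening admits under Assumptions~\ref{a1} and~\ref{a2}, separately for each configuration of the radii. The gain over \citet{xss22} lies in the endpoint $\xi=1-2\kappa$ and in the leading constants of $\log p$ and of the exponent. Theorem~\ref{lower} shows that these cannot be improved.

Two limitations remain. Assumption~\ref{a1} is still needed, so edges with small marginal correlation are not covered. Also, Theorem~\ref{sure} uses Assumption~\ref{a2}, chiefly to learn the radii, whereas \citet{xss22} do not need it for the sure screening property alone. Our results are asymptotic, and we have not studied the procedure numerically.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants. Note that $p^{c}$ exceeds every power of $n$ for large $n$.

\subsection{Three Lemmas on the Effective Sample Size}

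For a $\sigma$-field $\cF$ generated by functions of $G$, put
\[
\Gamma_\cF=\Cov\{\E(G\mid\cF)\},\qquad I_\cF=\tr(\Gamma_\cF^2),\qquad \mse(\cF)=\E\|G-\E(G\mid\cF)\|^2 .
\]
If $\cF\subseteq\cF'$, then $0\preceq\Gamma_\cF\preceq\Gamma_{\cF'}\preceq\Id$. Hence
\begin{equation}\label{mono}
0\le I_{\cF'}-I_\cF=\tr\{(\Gamma_{\cF'}-\Gamma_\cF)(\Gamma_{\cF'}+\Gamma_\cF)\}\le2\{\mse(\cF)-\mse(\cF')\}.
\end{equation}
The first lemma is an entropy bound of the kind used by \citet{rz16}.

\begin{lemma}\label{entropy}
Let $\cF$ be generated by a finite partition into convex sets, and let $W=W(G)$ take at most $M$ values on each set. Then $\mse(\cF)-\mse(\cF,W)\le2\log M$.
\end{lemma}

\begin{proof}
Condition on one set of the partition, and let $m$ be the mean of $G$ there. By Lemma~\ref{known}(i), every exponential tilt of this law has covariance at most $\Id$. So $\E\exp\{u^T(G-m)\}\le\exp(\|u\|^2/2)$ for all $u$. Suppose that a value of $W$ has probability $\beta$, and that $G$ has mean $m+u$ given this value. Jensen's inequality gives $\beta\exp(\|u\|^2)\le\exp(\|u\|^2/2)$, that is, $\|u\|^2\le2\log(1/\beta)$. Now average over $W$ and over the partition.
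\end{proof}

We mostly use the lemma in the following form. Fix $K$ cut points on the line, and let $W$ record the interval containing each of $s_1G_1,\ldots,s_kG_k$. Given $R_s$, it is determined by the interval counts. Thus
\begin{equation}\label{cuts}
\mse(R_s)-\mse(R_s,W)\le2\log\binom{k+K}{K}\le 2K\log(k+1).
\end{equation}

Now let $s_1\le\cdots\le s_n$, and form consecutive blocks of any size $3\le B\le n$, the last possibly smaller. There are at most $2n/B$ blocks. If $\underline s_b$ and $\bar s_b$ are the smallest and largest scales in block $b$, set
\[
J_b=(B^2\underline s_b,\ B^{-2}\bar s_b).
\]
These intervals are disjoint, and some may be empty. Let $\cF_b$ record, for the indices $i\in b$, their ranks within the block, the signs of the $G_i$, which of them satisfy $s_i|G_i|\notin J_b$, and the values $G_i$ for those that do. Let $\cF$ be generated by all the $\cF_b$.

Call block $b$ \emph{spoiled} if $s_i|G_i|\in J_b$ for some $i\notin b$. This event is $\cF$-measurable and is independent of block $b$. An index spoils at most one block, and does so only if $|G_i|\notin[B^{-2},B^2]$. Therefore
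\begin{equation}\label{spoil}
\E(\text{number of spoiled blocks})\le2n/B^2 .
\end{equation}
Let $\cF^*$ consist of $\cF$ together with all the values in spoiled blocks.

\begin{lemma}\label{local}
The full rank vector $R_s$ is $\cF^*$-measurable. With $\varepsilon_B=CB^{-2/3}\log^2B$ for a universal $C$, both $I(s)$ and $\sum_bI_{\cF_b}$ lie between $\sum_bI(s_b)$ and $\sum_bI(s_b)+\varepsilon_Bn$.
\end{lemma}

\begin{proof}
We need only compare $i\in b$ with $i'\in b'\ne b$ when $G_i$ is not recorded. In that case $s_i|G_i|\in J_b$ and $b$ is not spoiled. So $s_{i'}|G_{i'}|$ is either a recorded value outside $J_b$, or is known to lie in $J_{b'}$. The absolute values can thus be ordered, and the signs are known. This proves the first claim.

Fix a block $b$, with rank vector $R_b$, and let $h=\lceil B^{1/3}\rceil$. Define $W$ using the cut points
\[
0,\qquad\pm\underline s_bB^{l/h},\qquad\pm\bar s_bB^{l/h},\qquad l=-2h,\ldots,2h .
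\]
By \eqref{cuts}, $\mse(R_b)-\mse(R_b,W)\le CB^{1/3}\log B$.

The endpoints of $\pm J_b$ are cut points. Given $(R_b,W)$, the groups of coordinates lying in different intervals are independent. Recording the values outside $J_b$ therefore leaves the law of the others unchanged, and
\[
\mse(R_b,W)-\mse(\cF_b,W)=\sum_{i\in b}\E\big\{\Var(G_i\mid R_b,W)\,;\ s_i|G_i|\notin J_b\big\}.
\]
Suppose that $s_i|G_i|\notin J_b$. Then either $W$ determines $G_i$ up to a factor $B^{1/h}$, or $W$ shows that $|G_i|\notin[B^{-2},B^2]$. So each summand is at most
\[
(B^{1/h}-1)^2+\E\{G_i^2\,;\ |G_i|\notin[B^{-2},B^2]\}\le CB^{-2/3}\log^2B .
\]
Since $\mse(\cF_b)\ge\mse(\cF_b,W)$, we obtain $\mse(R_b)-\mse(\cF_b)\le CB^{1/3}\log^2B$.

Given $\cF$, the blocks are independent, and the unrecorded coordinates are Gaussian conditioned on a convex set. Lemma~\ref{known}(i) and \eqref{spoil} give $\mse(\cF)-\mse(\cF^*)\le2n/B$. Both $R_s$ and $\cF$ lie between the collection of block ranks and $\cF^*$, so \eqref{mono} completes the proof.
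\end{proof}

\begin{lemma}\label{stable}
Let $n\ge3$ and $s,s'\in(0,\infty)^n$, and suppose that $\delta=n^3\|q(s)-q(s')\|_\infty^{1/2}\le1$. Then $P^s_\rho$ and $P^{s'}_\rho$ are within $2\delta$ in total variation for every $\rho$, and $|I(s)-I(s')|\le10n^2\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $V$ have columns $v_w(s)$. Write $V=OM$ with $M=(V^TV)^{1/2}$ and $OO^T=\Id_n$, and do the same for $s'$. In operator norm,
\[
\|M-M'\|\le\|V^TV-V'^TV'\|^{1/2}\le\delta/n^2.
\]
Let $\zeta$ be standard normal in dimension $\binom n2$. The ranks $R=R_s(O\zeta)$ and $R'=R_{s'}(O'\zeta)$ are given by the signs of $M\zeta$ and $M'\zeta$. Corresponding rows of $M$ and $M'$ are unit vectors within $\delta/n^2$ of each other, so $\Pr(R\ne R')\le\delta$. Using two copies of $\zeta$ with correlation $\rho$ proves the first claim.

Next, $\Cov\{\E(\zeta\mid R)\}=O^T\Gamma(s)O$. For a unit vector $u$, the bound $\|m_s\|\le\sqrt n$ gives
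\begin{equation}\label{variational}
u^TO^T\Gamma(s)Ou=\max_{|\phi|\le\sqrt n}\E\{2\phi(R)\,u^T\zeta-\phi(R)^2\}.
\end{equation}
Replacing $R$ by $R'$ changes the right side by at most $5n\sqrt\delta$. The two covariance matrices thus differ by at most $5n\sqrt\delta$ in operator norm. Each has trace at most $n$, and the second claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

(i) The signs alone give $\Gamma=(2/\pi)\Id$, so ranks and signs together have information at least $4n/\pi^2$. Apply \eqref{mono} and \eqref{cuts} with the single cut point $0$. The upper bound holds because $\Gamma(r)\preceq\Id$.

(ii) Except with probability $n^{-3}$, the $r_i|G_i|$ have the same order as the $r_i$, and then $R_r$ is a fixed function of the signs. By \eqref{variational}, $\Gamma(r)\preceq(2/\pi+5n^{-1/2})\Id$. Combine this with (i).

(iii) We have $\mse(R_r)\le n-I(r)\le2\mse(R_r)$. Suppose that the covering exists, and fix $L$. Take cut points $\pm e^y$, where $y$ runs over grids of mesh $1/L$ extending a distance $L$ beyond each covering interval. There are $K=o(n)$ of them, so $\log\binom{n+K}K=o(n)$. By \eqref{cuts},
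\[
\mse(R_r)/n\le(e^{1/L}-1)^2+\E\{G_1^2\,;\ |\log|G_1||>L\}+o(1).
\]
Letting $L\to\infty$ gives $I(r)/n\to1$.

Suppose now that no such covering exists. Then there are constants $c$ and $M$ such that, along a subsequence, a set $S$ of at least $cn$ indices have $\log r_i$ in cells $[l,l+1)$, $l\in\mathbb Z$, holding at most $M$ points each. Otherwise the cells with more than $M_n$ points, for a slowly increasing $M_n$, would give a covering. Any number lies in at most $2M$ of the intervals $[r_i,2r_i]$, $i\in S$. Hence, for every $G$, at least half of these intervals contain at most $4M/c$ of the values $r_{i'}G_{i'}$ with $i'\ne i$. For such an $i$, with the other coordinates fixed, $R_r$ is constant while $G_i$ ranges over a subinterval of $[1,2]$ of length $(1+4M/c)^{-1}$. The conditional mean squared error in coordinate $i$ is then bounded below by a positive constant. So $\mse(R_r)/n$ does not tend to zero.

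(iv) Given the ranks of the other observations, the rank of observation $i$ takes at most $n$ values. By Lemma~\ref{entropy} and \eqref{mono}, $0\le I(r)-I(r_{-i})\le4\log n$, where $r_{-i}$ omits $r_i$. The Efron--Stein inequality gives the result.

\subsection{Proof of Theorem~\ref{sure}}

\subsubsection{The Fitted Radii}

Write $U_i=g_i/\|g_i\|$ with $g_i$ standard normal, and let $G_{ij}=(Ag_i)_j$. The observed ranks are those of $r_i\lambda_iG_{ij}$, where $\lambda_i=\sqrt p/\|g_i\|$. With probability at least $1-2n\exp(-cp^{1/3})$, all $|\lambda_i-1|\le p^{-1/3}$. In that case $D_{wj}=\sign\{v_w(r)^TG_{\cdot j}\}$ unless
\begin{equation}\label{tie}
|v_w(r)^TG_{\cdot j}|\le p^{-1/3}(|G_{ij}|+|G_{i'j}|).
\end{equation}
The event \eqref{tie} has probability $O(p^{-1/3})$.

For $|\phi|\le1$, Lemma~\ref{known}(ii) and Hoeffding's lemma give
\[
\E\exp\Big[t\sum_j\{\phi(G_{\cdot j})-\E\phi(G_{\cdot j})\}\Big]\le\exp\{p\Lambda_{\max}(\Sigma)t^2/2\}.
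\]
So $p^{-1}\sum_j\phi(G_{\cdot j})$ is within $p^{-1/3}$ of its mean, except with probability $2\exp\{-p^{1/3}/(2C_2n^\alpha)\}$. Apply this to the products of two signs and to the indicators of \eqref{tie}. For large $n$,
\begin{equation}\label{qhat}
\Pr\{\|\widehat q-q(r)\|_\infty>\eta\}\le\exp(-p^{1/4}).
\end{equation}

Outside this event, $\widetilde q$ is the rounding of $q(r)$ to one of the $n^4$ grids. Hence $\widehat r$ belongs to a deterministic list of at most $n^4$ vectors $s$, each with $\|q(s)-q(r)\|_\infty\le6n^4\eta$. We may therefore analyze the procedure with $\widehat r$ replaced by a fixed $s$ from the list, and take a union bound. For such an $s$, Lemmas~\ref{local} and~\ref{stable} give
\begin{equation}\label{Ihat}
\widehat I=I(r)+o(n).
\end{equation}

\subsubsection{A Bound for One Pair}

Fix $j\ne j'$, and write $\rho=\rho_{jj'}$ and $T=T_{jj'}=\sum_bT_b$. We first compare the sphere with a Gaussian, as in \citet{df87}. A two-dimensional orthogonal projection of $\sqrt p\,U_i$ has density
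\[
\frac{p-2}{2\pi p}\Big(1-\frac{\|z\|^2}p\Big)_+^{(p-4)/2}\le\frac{e^{4/(p-4)}}{2\pi}e^{-\|z\|^2/2},
\]
by the inequality $\log(1-y)\le-y-y^2/2$. For large $n$, the law of the ranks in the two columns is thus at most $2P^r_\rho$. Under $P^r_\rho$ the $T_b$ are independent, and $|T_b|\le B$. By Lemma~\ref{stable}, the law of each $T_b$ is within $O(p^{-c})$ in total variation of its law under $P^s_\rho$.

We compute the moments under $P^s_\rho$. If a vector-valued $F$ has Hermite components $F_k$, then $\E\langle F(G),F(G')\rangle=\sum_k\rho^k\E\|F_k\|^2$. The score $m$ of block $b$ is odd, and $\E(mG_b^T)=\Gamma(s_b)$. The matrix $mm^T$ is even, with mean $\Gamma(s_b)$. For $\rho\ge0$ it follows that
\begin{equation}\label{moments}
\rho I(s_b)\le\mu_b:=\E T_b\le\rho I(s_b)+B\rho^3,\qquad \E T_b^2\le I(s_b)+B^2\rho^2 .
\end{equation}
Changing the sign of $\rho$ changes the sign of $T$ in distribution, so we assume $\rho\ge0$.

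Use $e^y\le1+y+y^2/2+|y|^3$ for $|y|\le1$ in each block. Under $P^r_\rho$, for $|\theta|\le1/B$, we obtain
\begin{equation}\label{mgf}
\log\E e^{\theta T}\le\theta\sum_b\mu_b+\frac{\theta^2}2\widehat I+nB\theta^2\rho^2+2nB^2|\theta|^3+o(1).
\end{equation}

Put $\gamma=(2x/\widehat I\,)^{1/2}$, so that the pair is retained when $|T|>\gamma\widehat I$. For an edge we have $\rho\ge\rho_n$, and we take $\theta=-(\rho_n-\gamma)_+$. For large $n$, $2nB|\theta|\le\widehat I$, so $\theta\rho\widehat I+nB\theta^2\rho^2$ is nonincreasing in $\rho\in[0,1]$. We may bound it by its value at $\rho_n$. Markov's inequality and \eqref{Ihat}--\eqref{mgf} now give
\[
P^r_\rho(T\le\gamma\widehat I\,)\le\exp\{-\widehat I(\rho_n-\gamma)_+^2/2+o(N)\}=\exp\{-(\sqrt N-\sqrt x)_+^2+o(N)\}.
\]

Finally,
\begin{equation}\label{row}
\sum_{j'}\rho_{jj'}^2=(\Sigma^2)_{jj}\le\Lambda_{\max}(\Sigma),
\end{equation}
so $|\cE_j|\le C_2n^\alpha/\rho_n^2$. The union bounds over $\cE_j$ and over the list cost a power of $n$. This factor and \eqref{qhat} are absorbed by the term $o(N)$, which proves the first inequality. Summing over $j$ proves the second.

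\subsection{Proof of Theorem~\ref{size}}

The bound on $|L_j|$ follows from \eqref{row}. If $j'\notin L_j$, then $|\rho_{jj'}|\le\epsilon\gamma$, because $\widehat I\le n$. Take $\theta=\pm(1-\epsilon)\gamma$ in \eqref{mgf} and use \eqref{moments}. Since $nB^2\gamma^3=o(x)$,
\[
P^r_\rho(|T|>\gamma\widehat I\,)\le2\exp\{-(1-\epsilon)^2x+o(x)\}.
\]
Sum over $j'$ and over the list, using $\log n=o(x)$ and \eqref{qhat}. This proves the bound on $\E|\hE_j\setminus L_j|$. Under Assumption~\ref{a3} with $x=a\log p$, we have $L_j\subseteq\cE_j\cup\{j\}$ for each fixed $\epsilon$ and all large $n$. Letting $\epsilon\to0$ gives the last claim.

\subsection{Proof of Theorem~\ref{lower}}

We first bound the likelihood ratio for one pair of columns. We then reduce the problem to rank procedures and to Gaussian rows, and finally hide one edge in a random matching.

\subsubsection{The Likelihood Ratio of the Ranks}

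\begin{lemma}\label{lr}
For each $\epsilon>0$, uniformly in $s\in(0,\infty)^n$ and $u,v\in[0,\rho_n]$,
\[
P^s_u\Big\{\log\frac{dP^s_u}{dP^s_v}>\frac12I(s)(u-v)^2+\epsilon n\rho_n^2\Big\}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
In this proof the block size $B$ is a large constant, on which the $O(\cdot)$ terms may depend. Apply the construction of Lemma~\ref{local} to both $G$ and $G'$, and let $\cH_b$ be generated by $\cF_b$ and $\cF_b'$. Let $\cH^*$ consist of all the $\cH_b$, together with the values of both columns in every block that is spoiled in either column. Both rank vectors are $\cH^*$-measurable. We write $\E_\rho$ for expectation at correlation $\rho$.

Let $\ell_\rho$ be the density on $\cH_b$ of correlation $\rho$ relative to correlation $0$. It is the conditional expectation of the density of the whole block. The latter equals $1+\rho\,G_b^TG_b'+O(\rho^2)$ in $L^k$ for each fixed $k$, and its reciprocal is bounded in $L^k$ as $\rho\to0$. By Jensen's inequality, uniformly in $s$, $1/\ell_\rho$ is bounded in $L^k$ and
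\[
\ell_\rho=1+\rho S_b+O(\rho^2),\qquad S_b=\E_0(G_b\mid\cF_b)^T\E_0(G_b'\mid\cF_b'),\qquad\E_0S_b^2=I_{\cF_b}.
\]
Thus $y=\ell_v/\ell_u-1$ equals $(v-u)S_b+O(\rho_n^2)$ in each $L^k$, and $\E_uy=0$. By Taylor's theorem,
\[
\log(\ell_u/\ell_v)=-y+y^2/2+O\big[|y|^3\{1+(1+y)^{-3}\}\big].
\]
At correlation $u$, this has mean $(u-v)^2I_{\cF_b}/2+O(\rho_n^3)$ and variance $O(\rho_n^2)$. Let $L$ be the product of the ratios $\ell_u/\ell_v$ over the blocks, which are independent. Since $n\rho_n^2\to\infty$, Chebyshev's inequality and Lemma~\ref{local} give
\begin{equation}\label{logL}
\log L\le\tfrac12I(s)(u-v)^2+\varepsilon_Bn\rho_n^2
\end{equation}
with probability tending to one.

The likelihood ratio on $\cH^*$ is $LM$, where $M$ is the product, over spoiled blocks, of the conditional likelihood ratios given $\cH_b$. The expected conditional Kullback--Leibler divergence of a block is at most its unconditional divergence, which is at most $B\rho_n^2$ for large $n$. Whether a block is spoiled is independent of that block. So \eqref{spoil} gives $\E_u\log M\le4n\rho_n^2/B$. Also $\E_u(1/M)=1$, and hence
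\begin{equation}\label{logM}
\E_u(\log M)_+\le4n\rho_n^2/B+1 .
\end{equation}

If $L^R$ is the likelihood ratio of the ranks, then $\E_u\{L^R/(LM)\}=\E_vL^R=1$. So $\log L^R\le\log L+\log M+\epsilon n\rho_n^2/3$ with probability tending to one. When $\varepsilon_B\le\epsilon/3$, \eqref{logL} and \eqref{logM} bound the probability in the lemma by $12/(B\epsilon)+o(1)$. Let $B\to\infty$.
\end{proof}

\subsubsection{Reduction to Rank Procedures}\label{ramsey}

We use Ramsey's theorem to enforce order invariance, an idea familiar from decision tree lower bounds \citep{msm85}. There are finitely many matching models. In each, the entries of $Z$ have no atoms, and there are almost surely no ties within columns. Put $\delta=e^{-p}$. Cut a long interval into $K$ short cells of equal length, and choose $0<\beta\le\delta/(np)$, so that in each model the following holds with probability at least $1-\delta$: the entries of each column occupy distinct cells, and their relative positions in the cells lie in $[\beta,1-\beta]$.

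For an $n\times p$ matrix $z$ of distinct positive integers, let $\nu(z)$ be the law of the output of $\tE$ on the data $z+V$, where $V$ has i.i.d.\ uniform entries on $[0,1]$. Color each set of $np$ positive integers by the list of the laws $\nu(z)$ over its $(np)!$ arrangements, each rounded to a fixed finite $\delta$-net in total variation. By Ramsey's theorem, there are $Kp$ integers all of whose $np$-element subsets have the same color. Sort them, and give the $j$th stretch $z_{j1}<\cdots<z_{jK}$ to column $j$.

Let $h_j$ send the point at relative position $t\in[\beta,1-\beta]$ in cell $l$ to $z_{jl}+V'_{jl}+\beta t$, where the $V'_{jl}$ are i.i.d.\ uniform on $[0,1-\beta]$. Extend $h_j$ to an increasing piecewise linear bijection of the line, and set $f_j=h_j^{-1}$. Given $Z$ in the event above, the data are within $np\beta\le\delta$ in total variation of $z+V$. Here $z$ is an integer matrix whose order pattern depends only on the column ranks of $Z$.

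Averaged over these random transformations, the output law of $\tE$ is therefore within $3\delta$ of that of one randomized rank procedure, in every matching model. This error is negligible for both the false positives and the failure probability. From now on we assume that $\tE$ uses only the ranks.

\subsubsection{Reduction to Gaussian Rows}\label{gauss}

Fix $0<\epsilon<\min(a,1)/4$. We place all edges among the first $p'=\lfloor p^{1-\epsilon}\rfloor$ columns, which we call active. Take $A$ block diagonal and equal to the identity on the other columns. As before, write $U_i=g_i/\|g_i\|$ and $G_{ij}=(Ag_i)_j$. The norms $\|g_i\|$ depend on the active columns, and we now remove this dependence.

Write each inactive column of $(g_{il})$ as $\sqrt{y_l}\,\omega_l$, where $y_l\sim\chi^2_n$ is independent of the unit vector $\omega_l$. Let $H$ be the $n\times(p-p')$ matrix $(\omega_{il}^2)$, and let $\Delta_i=\sum_{l\le p'}g_{il}^2-p'$. Then
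\[
\|g_i\|^2=p'+(H\widetilde y)_i,\qquad\text{where }\ \widetilde y=y+d,\quad d=H^T(HH^T)^{-1}\Delta .
\]
Put $s_i=r_i\sqrt p\,\{p'+(H\widetilde y)_i\}^{-1/2}$. The ranks are those of $s_iG_{ij}$ in the active columns, and those of $s_i\omega_{il}$ in the others.

Let $\psi$ be the log density of $y$. Let $\mathcal T$ be the set of $(\omega,y)$ such that
\[
HH^T\succeq(p-p')n^{-2}\,\Id,\qquad\min_ly_l\ge n/2,\qquad\max_i|p'+(Hy)_i-p|\le p^{2/3},
\]
and such that the projection of $\nabla\psi(y)$ on the row space of $H$ has norm at most $n$. Each of the four conditions holds with probability tending to one. The first follows from Chebyshev's inequality, since the columns of $H$ are i.i.d.\ with second moment $(2\,\Id+\mathbf 1\mathbf 1^T)/\{n(n+2)\}$. The next two are chi-square tail bounds, using $\log p=o(n)$. The last holds because the coordinates of $\nabla\psi(y)$ are i.i.d., independent of $H$, with mean zero and variance at most one.

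Except with probability $\exp(-p^{\epsilon/3})$, we have $\|\Delta\|\le p^{1/2-\epsilon/4}$. For such $\Delta$ and for $(\omega,y)\in\mathcal T$, the vector $d$ lies in the row space of $H$ and $\|d\|\le2np^{-\epsilon/4}$. The Hessian of $\psi$ is diagonal with entries $-(n/2-1)/y_l^2$, so
\[
|\psi(y-d)-\psi(y)|\le n\|d\|+\|d\|^2=o(1).
\]
Given active variables with such a $\Delta$, the law of $(\omega,\widetilde y)$ therefore dominates $1-o(1)$ times the law of $(\omega,y)$ conditioned on $\mathcal T$.

Define an \emph{ideal experiment} by drawing $(\omega,\widetilde y)$ from this last law, independently of the active columns. For any function $0\le F\le p^2$ of the true and estimated graphs, we have shown that
\begin{equation}\label{dominate}
\E_{\rm ideal}F\le\{1+o(1)\}\E F+p^2\exp(-p^{\epsilon/3}).
\end{equation}
In the ideal experiment, given $(\omega,\widetilde y)$, the inactive ranks are fixed and the active ranks are $R_s(G_{\cdot j})$. Moreover $s_i/r_i=1+O(p^{-1/3})$, so $I(s)=I(r)+o(1)$ by Lemma~\ref{stable}.

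\subsubsection{Hiding One Edge}\label{hide}

If $\xi<1-2\kappa$, set $u=0$. Otherwise set $u=\min[\rho_n,\{2(a-4\epsilon)\log p/I(r)\}^{1/2}]$. Put
\[
t_0=(a-3\epsilon)\log p,\qquad t_1=I(r)(\rho_n-u)^2/2+\epsilon N .
\]
Let $Q^s$ be $P^s_u$ conditioned on the event that $dP^s_u/dP^s_0\le e^{t_0}$ and $dP^s_u/dP^s_{\rho_n}\le e^{t_1}$. The first condition is automatic when $u=0$. By Lemma~\ref{lr}, the event has probability tending to one. For large $n$, therefore,
\[
Q^s\le2e^{t_0}P^s_0,\qquad Q^s\le2e^{t_1}P^s_{\rho_n}.
\]

Let $\mathsf P$ be the ideal experiment in which the edges are a uniformly random list of $k=\lfloor p'/4\rfloor$ disjoint active pairs. Define $\mathsf Q$ in the same way, except that one uniformly chosen edge, the \emph{marked} edge, has its two rank vectors drawn from $Q^s$. Forget the mark. Then the density $d\mathsf Q/d\mathsf P$ is an average of $k$ variables which, given the list and $(\omega,\widetilde y)$, are independent, have mean one, and are at most $2e^{t_1}$. By the Cauchy--Schwarz inequality,
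\begin{equation}\label{cs}
\mathsf Q(\cE\not\subseteq\tE)^2\le(1+2e^{t_1}/k)\,\mathsf P(\cE\not\subseteq\tE).
\end{equation}

Suppose instead that the marked pair is drawn from $P^s_0$. The data then follow a matching model with $k-1$ edges. Given those edges, the marked pair is independent of the data, and is uniform over at least $p'^2/8$ non-edges. By \eqref{dominate} and the assumption on false positives,
\[
\mathsf Q(\text{the marked edge is in }\tE)\le16e^{t_0}p^{2-a+o(1)}/p'^2=p^{-\epsilon+o(1)} .
\]
So the left side of \eqref{cs} tends to one.

We have $\log p=O(N)$, and $\log p=o(N)$ when $\xi<1-2\kappa$. For either choice of $u$, it follows that
\[
2e^{t_1}/k\le p^{-1}\exp\{(\sqrt N-\sqrt{a\log p})_+^2+C\epsilon N\}
\]
for large $n$, with $C$ independent of $\epsilon$. By \eqref{dominate}, the resulting lower bound on $\mathsf P(\cE\not\subseteq\tE)$ transfers to model \eqref{model}, and a supremum is at least an average. Letting $\epsilon\to0$ slowly completes the proof.

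\subsection{Proof of Corollary~\ref{cor}}

By Proposition~\ref{prop}(iv), the event $|I(r)-\bar I|\le n^{2/3}$ has probability tending to one.

In case (i), $N\ge(4+c)\log p$ on this event. For small $\delta$, $(\sqrt N-\sqrt x)^2$ then exceeds $\log p$ by a fixed fraction of $N$, and Theorem~\ref{sure} applies. Choose $\epsilon$ with $(1-\epsilon)^2(1+\delta)>1$. Theorem~\ref{size} gives $\E|\hE_j|\le|L_j|+o(1)=O(n^{2\kappa+\alpha})$, uniformly in $r$.

In case (ii), apply Section~\ref{ramsey} to the unconditional laws of $Z$. Then condition on the event above, which multiplies expectations by at most $1+o(1)$. The bounds in Sections~\ref{gauss} and~\ref{hide} are uniform in $r$, and they use the false positives only through their average. They therefore remain valid with $r$ included among the conditioning variables and with $\bar I$ in place of $I(r)$. Take $a=1$. Since $\bar I\rho_n^2/2\le(4-c)\log p$, the lower bound on the failure probability tends to one.

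The final statement follows from Proposition~\ref{prop}(i) and from the radial law with $\log r_1$ uniform on $[0,n^3]$. Under that law, the hypothesis of Proposition~\ref{prop}(ii) holds with probability $1-O(n^{-1}\log n)$.

\end{document}
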